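# The Second Term of the VC Dimension of Multithreshold Linear Classifiers in Six or More Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $k$-threshold linear classifier labels $\mathbb R^d$ by cutting it with at most $k$ parallel hyperplanes. Its VC dimension $V(d,k)$ has order $k+d\ln k$, but for large $k$ this estimate does not show how much the choice of projection contributes. We prove that for all $d\ge 6$ and $k\ge2$, with absolute implied constants,
$$V(d,k)=2k+\Theta\big(\sqrt{dk\ln k}+d\ln k\big).$$
If $d\to\infty$ and $d=k^{o(1)}$, the second term is $(2+o(1))\sqrt{dk\ln k}$. For fixed $d\ge2$ and $k\to\infty$, the capacity for random labels on a best point set is $2k+(2+o(1))\sqrt{(d-1)k\ln k}$, and the VC dimension is smaller by an amount of order $\sqrt{k\ln k}$. The order of the second term of $V$ for $2\le d\le5$ remains open.

## 1 Introduction

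A linear classifier reduces a point $x\in\mathbb R^d$ to the number $v^Tx$ and compares it with one threshold. A *$k$-threshold linear classifier* is a map
$$x\mapsto f(v^Tx),\tag{1}$$
where $f:\mathbb R\to\{\pm1\}$ is constant on each of at most $k+1$ intervals that partition the line. The Multithreshold Entropy Linear Classifier of Czarnecki and Tabor [7] is of this form. They single out the exact VC dimension $V(d,k)$ of the class as a basic unanswered question.

A random labeling of $N$ ordered points changes sign about $N/2$ times. So $k$ thresholds account for about $2k$ points, and anything more must come from the choice of $v$. We determine the order of this excess.

**Theorem 1.1.** *There are absolute constants $c,C>0$ such that for all $d\ge6$ and $k\ge2$,*
$$c\big(\sqrt{dk\ln k}+d\ln k\big)\le V(d,k)-2k\le C\big(\sqrt{dk\ln k}+d\ln k\big).$$

For slowly growing dimension we also obtain the constant.

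**Theorem 1.2.** *If $k\to\infty$, $d\to\infty$ and $\ln d=o(\ln k)$, then*
$$V(d,k)=2k+(2+o(1))\sqrt{dk\ln k}.$$

In the spirit of Cover [5], let $\mathrm{cap}(d,k)$ be the largest size of a set in $\mathbb R^d$ on which at least half of all labelings have the form (1).

**Theorem 1.3.** *For fixed $d\ge2$ and $k\to\infty$,*
$$\mathrm{cap}(d,k)=2k+(2+o(1))\sqrt{(d-1)k\ln k},$$
$$V(d,k)\le 2k+(2+o(1))\sqrt{(d-\tfrac54)k\ln k}.$$

Thus in fixed dimension the worst labeling is harder than a random one, on exactly the scale that we want to measure. The main work is therefore the lower bound, which must hold for every labeling. For small $d$ it has three steps:

- we place many regular polygons in random planes, and show that the labelings needing too many thresholds form a set of small Gaussian width in a suitable embedding;
- we deduce by Fourier analysis that these labelings are exponentially rare;
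- we give the same points several independently permuted positions, so that no labeling is hard in all of them.

After discussing related work, we reformulate the problem and prove the upper bounds in Section 3. Section 4 contains the constructions and the proofs of the three theorems. We close with practical remarks and open cases.

## 2 Related work

Multithreshold elements were studied by Takiyama [14]. Olafsson and Abu-Mostafa [12] estimated their capacity, and Ngom, Stojmenović and Žunić [11] considered the multiple-valued version. Anthony [2] gave a bound on the number of partitions of $N$ points by parallel hyperplanes that is tight up to a constant for fixed $d$ and $k$. He derived generalization bounds in [3], and these are the ones used in [7].

Such counts, together with the bit extraction idea of [4], give $V(d,k)=\Theta(k+d\ln k)$ for $k\ge 2$. We regard this as known. It contains no information on the role of $d$ when $d\ln k=o(k)$. We know of no published lower bound that identifies the order of $V(d,k)-2k$ in that range.

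Several ingredients of our proofs are classical. The orderings of a regular polygon are Walecki's zigzag paths. The weight in Section 4.2 is a Riesz product, and we analyze it by the truncated second moment method familiar from the random energy model [8]. The gap in Theorem 1.3 is analogous to the gain over random colorings in Spencer's theorem [13], although our constraints are quadratic.

## 3 Agreement of a projection

In this section we express shattering through quadratic forms and bound these forms from above. We use the inequalities of Hoeffding, Bernstein and Berry–Esseen, and the following two facts (see [10]).

*Bounded differences.* Suppose a function of $M$ independent variables changes by at most $D$ when one variable changes. Then it exceeds its mean by $t$ with probability at most $\exp(-2t^2/(MD^2))$, and likewise for the lower tail. In particular, if $\mathcal E\subset\{\pm1\}^M$ has density $\mu$, the Hamming distance from a uniform point to $\mathcal E$ has mean at most
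$$\sqrt{(M/2)\ln(1/\mu)}.\tag2$$

*Sudakov's inequality.* If $P$ vectors have pairwise Euclidean distances at least $\rho$, their largest scalar product with a standard Gaussian vector has mean at least $c\rho\sqrt{\ln P}$.

### 3.1 Reformulation

Let $X\subset\mathbb R^d$ have $N$ points. Call $v\neq0$ *generic* if $x\mapsto v^Tx$ is injective on $X$. Let $E_v$ be the path joining points that are consecutive in this projection. The *agreement* of a labeling $\chi:X\to\{\pm1\}$ is
$$S_v(\chi)=\sum_{\{x,x'\}\in E_v}\chi(x)\chi(x'),\qquad S(\chi)=\max_{v\text{ generic}}S_v(\chi).$$
The label changes $(N-1-S_v)/2$ times along $E_v$. If a nongeneric direction realizes $\chi$, then tied points have equal labels, so a small perturbation adds no change. Hence
$$\chi\text{ has the form (1)}\iff S(\chi)\ge N-1-2k.\tag3$$
Put
$$\Delta_d(N)=\max_{|X|=N}\ \min_\chi S(\chi).$$
Some set of $N$ points is shattered if and only if $\Delta_d(N)\ge N-1-2k$. Clearly $\Delta_d(N)$ is nondecreasing in $d$.

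**Lemma 3.1.** *Let $X_1,\dots,X_J$ be finite sets, and let $\mathcal V$ be a finite set of directions generic for each of them. The sets can be translated so that, for all $v\in\mathcal V$ and all labelings of the union,*
$$S_v(\chi)\ge\sum_iS_v(\chi|_{X_i})-(J-1).$$
*In particular, $\Delta_d(N+1)\ge\Delta_d(N)-1$ and $\Delta_{Jd}(JN)\ge J(\Delta_d(N)-1)$.*

*Proof.* Take a vector $e$ that is not orthogonal to any $v\in\mathcal V$, and translate $X_i$ by $iMe$. For large $M$ the sets project into disjoint intervals, and only $J-1$ edges join different sets. For the last inequality, place the sets in orthogonal subspaces before translating. ∎

### 3.2 Random labels

The paths $E_v$ are determined by the cells of an arrangement of $\binom N2$ hyperplanes, so there are at most $N^{2d}$ of them. Far fewer are substantially different.

**Lemma 3.2.** *For $d\ge2$ and $N\ge 3$ there is a set $\mathcal N$ of at most $ed(2eN\ln N)^{d-1}$ generic directions such that every generic $v$ has some $u(v)\in\mathcal N$ with $|E_v\setminus E_{u(v)}|\le N/\ln N$.*

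*Proof.* Since $E_v=E_{-v}$, we may assume $v_1=1$. Record the signs of $v^T(x-x')$ over all pairs. They are signs of affine functions of $d-1$ parameters, so this family of sign vectors has VC dimension at most $d-1$.

Haussler's theorem [9] states that a family of VC dimension at most $D$ whose members pairwise differ in at least an $\varepsilon$ fraction of coordinates has size at most $e(D+1)(2e/\varepsilon)^D$. Take a maximal such subfamily with $\varepsilon=1/(N\ln N)$. Every ordering is within $N/(2\ln N)$ adjacent transpositions of a chosen one, and each transposition replaces at most two edges. ∎

For uniformly random $\chi$, the products $\chi(x)\chi(x')$ along the edges of a path are independent uniform signs.

**Proposition 3.3.** *For every $X$ and uniformly random $\chi$ we have $\mathbb ES\le2\sqrt{dN\ln N}$. Moreover, as $N\to\infty$, uniformly in $X$ and $d\ge2$,*
$$\mathbb ES\le(1+o(1))\sqrt{2(d-1)N\ln N}.$$
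*Both bounds also hold for $\Delta_d(N)$.*

*Proof.* The maximum of $P$ sums, each of at most $M$ independent signs, has mean at most $\sqrt{2M\ln P}$. This gives the first bound. It also gives the second one for the maximum over $\mathcal N$. Finally, $S_v-S_{u(v)}$ is a difference of two sums of at most $N/\ln N$ independent signs, so its maximum has mean $O(\sqrt{dN})$. ∎

### 3.3 Labels harder than random

**Proposition 3.4.** *For fixed $d\ge2$ we have $\Delta_d(N)\le(1+o(1))\sqrt{2(d-5/4)N\ln N}$.*

*Proof.* Fix $X$ and $\alpha,\eta>0$ with $\alpha+\eta<1/4$. Put $t=\sqrt{2(d-1-\alpha)N\ln N}$. Let $g_v(x)$ be the sum of the labels of the neighbors of $x$ in $E_v$. Let $M_u$ be the set of interior points of $E_u$ that have the same label as both neighbors.

With probability tending to one, a random $\chi$ has the following properties for all generic $u,v$:

1. the set $U=\{u\in\mathcal N:S_u>t\}$ has at most $N^{\alpha+o(1)}$ elements;
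2. $S_v\le N^{1/2+o(1)}$ and $S_v\le S_{u(v)}+O(\sqrt N)$;
3. $|M_u|\ge N/5$ and $\sum_{x\in M_u}\chi(x)g_v(x)\ge-N^{1/2+o(1)}$.

The first two follow from the inequalities of Hoeffding and Markov and a union bound. For the third, $|M_u|$ has mean $(N-2)/4$ and the sum has nonnegative mean. Both have bounded differences.

Fix such a $\chi$. Flip each label independently with probability
$$\pi_x=N^{-1/2+\eta}\,|\{u\in U:x\in M_u\}|.$$
Then $\pi:=\max_x\pi_x=o(N^{-1/4})$. The expected new value of $S_v$ is at most
$$S_v-2N^{-1/2+\eta}\sum_{u\in U}\sum_{x\in M_u}\chi(x)g_v(x)+4\pi^2N .$$
If $u(v)\notin U$, this is at most $t+O(\sqrt N)$. If $u(v)\in U$, the inner sum for $u=u(v)$ is at least $2|M_u|-O(N/\ln N)\ge N/5$, so the whole expression is negative.

The path $E_v$ is a union of two matchings. On each of them the new edge products are independent, with variance at most $8\pi$. By Bernstein's inequality and a union bound, with positive probability every new $S_v$ is within $o(\sqrt N)$ of its mean. Now let $\alpha\uparrow1/4$. ∎

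## 4 Theory: largest shattered sets

### 4.1 Preliminaries

Let $n$ be odd, and consider the polygon with vertices $\omega_p=(\cos\frac{2\pi p}n,\sin\frac{2\pi p}n)$, $p\in\mathbb Z_n$. A direction with angle in $(\pi s/n,\pi(s+1)/n)$ is said to have *state* $s\bmod n$.

For angles in $(0,\pi/n)$ the vertices are ordered $0,1,-1,2,-2,\dots$. By rotation and reversal, the path in state $s$ consists of all pairs of distinct vertices with sum $s$ or $s+1$. Its agreement is therefore
$$C^\chi(s)=\tfrac12\big(\chi*\chi(s)+\chi*\chi(s+1)\big)-1,\tag4$$
where $*$ is cyclic convolution. In particular,
$$\frac1n\sum_sC^\chi(s)=\frac1n\Big(\sum_p\chi(p)\Big)^2-1>-1.\tag5$$
So some state has nonnegative agreement. Taking $n=2k+1$ gives
$$V(d,k)\ge2k+1\qquad(d\ge2).\tag6$$

**Proposition 4.1.** *For uniformly random $\chi$ we have $\mathbb E\max_sC^\chi(s)\ge(1-o(1))\sqrt{2n\ln n}$.*

*Proof.* Put $t=(1-\varepsilon)\sqrt{2n\ln n}$ and $\beta=t/n$. The states $0,2,\dots,n-3$ have edge-disjoint paths. For each of them, Stirling's formula gives
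$$\mathbb P(C^\chi(s)\ge t)\ge ce^{-t^2/2n}/\sqrt{\ln n}.$$
The union of two such paths has maximum degree at most four, so it has at most $n4^j$ cycles of length $j$. Expand the exponential below as a product over edges. Only subgraphs with all degrees even contribute, and these are edge-disjoint unions of cycles. Hence
$$\mathbb Ee^{\beta(C^\chi(s)+C^\chi(s'))}\le e^{\beta^2n}\exp\Big(n\sum_{j\ge3}(4\beta)^j\Big)\le2e^{\beta^2n}.$$
So both agreements reach $t$ with probability at most $2e^{-t^2/n}$. The second moment inequality gives $\mathbb P(\max_sC^\chi(s)\ge t)\ge c/\ln n$. By bounded differences, the mean of the maximum is at least $t-O(\sqrt{n\ln\ln n})$. ∎

### 4.2 Tilting the direction

Fix an integer $q\ge3$ and a number $0<a<2(q-2)$. In Sections 4.2 and 4.3, $n$ is odd and tends to infinity, $m\sim\ln^5n$, and $N=mn$.

Take isometric linear embeddings $\iota_1,\dots,\iota_m:\mathbb R^2\to\mathbb R^q$, and form the polygons $\{\iota_b\omega_p\}_p$. Let $v$ be uniform on the unit sphere of $\mathbb R^q$. The state $s_b(v)$ of $\iota_b^Tv$ is uniform on $\mathbb Z_n$. For a labeling $\chi=(\chi_1,\dots,\chi_m)$ put
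$$\Phi(\chi)=\operatorname*{ess\,sup}_v\sum_bC^{\chi_b}(s_b(v)).$$
There are finitely many vectors of states. By Lemma 3.1 we can therefore translate the polygons to get points $P(1),\dots,P(N)\in\mathbb R^q$ with $S(\chi)\ge\Phi(\chi)-m$ for all $\chi$. By (5) and the Cauchy–Schwarz inequality,
$$\Phi(\chi)\ge\frac1N\Big(\sum\chi\Big)^2-m.\tag7$$
For $\gamma>0$, define the set of *hard labelings*
$$\mathcal B_\gamma=\{\chi:\Phi(\chi)+m\le\gamma\sqrt{aN\ln n}\}.$$

Give $\mathbb R^N$ the normalized scalar product $\langle f,g\rangle=\frac1N\sum fg$ and the corresponding norm $\|\cdot\|$. The *profile* of $\chi$ is the vector
$$F^\chi=\big(C^{\chi_b}(s)/\sqrt n\big)_{b,s}\in\mathbb R^N.$$
By the *diameter* of a set of labelings we mean the diameter of its set of profiles.

**Lemma 4.2.** *There is $c=c(q,a)>0$ such that, for large $n$, the embeddings can be chosen with the following property. For all $\gamma,R>0$ and every nonempty $\mathcal A\subset\mathcal B_\gamma$ of diameter at most $R$,*
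$$\mathbb E\max_{\chi\in\mathcal A}\langle\xi,F^\chi\rangle\le\gamma+Rn^{-c}.\tag8$$
*This holds both when $\xi$ is a standard Gaussian vector and when $\xi$ is the profile of a uniformly random labeling.*

*Proof.* We reweight the sphere so that the state of polygon $b$ has density close to $1+\lambda\xi_b$, where $\lambda=\sqrt{a\ln n/m}$. The exponent $c$ may decrease from line to line.

In both cases the blocks $\xi_b$ are independent. All entries have the same symmetric sub-Gaussian law, with variance at most one. Entries $\xi_b(s)$ and $\xi_b(s')$ are uncorrelated unless $s-s'\in\{0,\pm1\}$. For profiles this holds because the two paths share no edge.

Let $\bar\xi$ be obtained by setting to zero the entries larger than $\ln n$ in absolute value. This changes each entry by $n^{-\omega(1)}$ in $L^2$, and $\lambda|\bar\xi_b(s)|=o(1)$. Choose $a'$ with $a/2<a'<q-2$, and put
$$T=n^{a'},\qquad w(v)=\prod_b\big(1+\lambda\bar\xi_b(s_b(v))\big),\qquad\tilde w=w\,\mathbf 1_{w\le T},$$
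$$Y_b(s)=\mathbb E_v[\tilde w(v)\mid s_b(v)=s].$$
Choose the embeddings independently from the rotation-invariant distribution. Fix $b$ and $s$, and condition on $\iota_b$ and $\xi_b$. Write $y=1+\lambda\bar\xi_b(s)\in[\frac12,2]$.

*First moment.* Let $w'$ be the product defining $w$ with factor $b$ omitted. It has mean one. For fixed $\tau>0$, Taylor's formula gives
$$\mathbb Ew'(v)^{1+\tau}\le\exp\big((1+o(1))\tau(1+\tau)\lambda^2m/2\big)=n^{\tau(1+\tau)a/2+o(1)}.$$
Choose $\tau$ with $(1+\tau)a/2<a'$. Then $\mathbb E[w'\mathbf 1_{w'>T/2}]\le n^{-c}$, so
$$\mathbb EY_b(s)\ge y(1-n^{-c}).\tag9$$

*Second moment.* Choose $\varepsilon>0$ with $a'+\varepsilon(q-1)<q-2$. Call $v,v'$ *near* if $|\sin\angle(v,v')|<n^{-1+\varepsilon}$, and *far* otherwise.

Suppose the states of $v$ and $v'$ in another polygon $b'$ differ by at most one. Then $|\det(\iota_{b'}^Tv,\iota_{b'}^Tv')|\le2\pi/n$. This determinant is distributed as $\sin\angle(v,v')\cdot D$, where $D$ is the top $2\times2$ minor of $\iota_{b'}$.

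Write $\iota_{b'}=G(G^TG)^{-1/2}$, where $G$ is Gaussian with columns $G_1,G_2$. Then $|D|\ge|\det G_{\rm top}|/(|G_1||G_2|)$. The numerator is distributed as the length of a planar Gaussian vector times the absolute value of an independent standard normal variable. Hence $\mathbb E|D|^{-1/4}<\infty$.

For a far pair, the two states therefore differ by at most one with probability $O(n^{-\varepsilon/4})$. If the pair is far and $s_b(v)=s_b(v')=s$, we get
$$\mathbb E\,\tilde w(v)\tilde w(v')\le y^2\big(1+O(\lambda^2n^{-\varepsilon/4})\big)^m\le y^2(1+n^{-c}).$$
For a near pair we use $\mathbb E\,\tilde w(v)\tilde w(v')\le2T$. Together with (9), this gives
$$\mathbb E(Y_b(s)-y)^2\le12n^{-c}+2T\,\mathbb P\big(\text{near}\mid s_b(v)=s_b(v')=s\big),$$
where $v,v'$ are independent. The average over $s$ of the last probability is at most
$$n\,\mathbb P(\text{near})=O\big(n^{1-(1-\varepsilon)(q-1)}\big).$$
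By the choice of $\varepsilon$, we obtain $\mathbb E\|Y-1-\lambda\bar\xi\|^2\le n^{-c}$. By Markov's inequality, we can fix embeddings for which this holds for both laws of $\xi$.

*Conclusion.* All entries of $\xi$ have the same law, so $\kappa=\mathbb E_\xi\tilde w(v)$ does not depend on $v$. As in (9), $1-n^{-c}\le\kappa\le1$. The vector $Z=Y-\kappa-\lambda\xi$ has mean zero, and $\mathbb E\|Z\|\le\lambda n^{-c}$.

For every $\chi$,
$$m\sqrt n\,\langle Y,F^\chi\rangle=\mathbb E_v\Big[\tilde w(v)\sum_bC^{\chi_b}(s_b(v))\Big]\le\Phi(\chi)\,\mathbb E_v\tilde w(v).$$
Also $m\sqrt n\,\langle1,F^\chi\rangle\ge-m$ by (5). Since $\lambda m\sqrt n=\sqrt{aN\ln n}$, it follows that
$$\mathbb E\max_{\chi\in\mathcal A}\langle Y-\kappa,F^\chi\rangle\le\lambda\gamma.$$
Finally, fix $\chi^0\in\mathcal A$. Since $Z$ has mean zero,
$$\mathbb E\max_{\mathcal A}\langle-Z,F^\chi\rangle=\mathbb E\max_{\mathcal A}\langle-Z,F^\chi-F^{\chi^0}\rangle\le\lambda Rn^{-c}.$$
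Adding the last two estimates proves (8). ∎

From now on we use these embeddings.

**Corollary 4.3.** *For fixed $\gamma,R>0$, the set $\mathcal B_\gamma$ is a union of at most $\exp(C\gamma^2N/R^2+o(N))$ sets of diameter at most $R$. The constant $C$ is absolute.*

*Proof.* Consider a subset of $\mathcal B_\gamma$ of diameter at most $\rho$. By (8) and Sudakov's inequality, a maximal $\rho/4$-separated family of its profiles has size at most $\exp(CN(\gamma/\rho+n^{-c})^2)$. The subset splits into that many parts of diameter at most $\rho/2$.

The whole set has diameter at most $2\sqrt n$. Apply this step at the $O(\ln n)$ scales $2^jR,\dots,4R,2R$ and multiply the bounds. ∎

### 4.3 Counting hard labelings

We now pass from profiles to labelings. Let $z=(z_{b\theta})$ be the unitary Fourier transform of $\chi$, taken on each polygon. By (4), the transform of $F^\chi$ is
$$\mu_\theta z_{b\theta}^2-\mathbf 1_{\theta=0},\qquad\text{where }|\mu_\theta|=|\cos(\pi\theta/n)|\text{ and }\mu_0=1.\tag{10}$$
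Thus a profile determines the Fourier coefficients up to about $N/2$ signs. We show that most choices of these signs do not give a labeling.

**Lemma 4.4.** *There are absolute constants $\eta,c>0$ such that, for large $n$, every set of labelings of diameter at most $\eta$ has at most $2^{(1/2-c)N}$ elements.*

*Proof.* Fix an element $\chi^0$ of the set, with transform $z^0$. Let $\Theta$ be the set of pairs $(b,\theta)$ with $|\mu_\theta|\ge\sqrt\eta$. For any other element, (10) and the inequality $\min_\pm|z\pm z^0|^2\le|z^2-(z^0)^2|$ give
$$\frac1N\sum_\Theta\min_\pm|z_{b\theta}\pm z^0_{b\theta}|^2\le\sqrt\eta.$$

Let $U_j$ be the components of $\chi^0$ in the conjugate pairs $j=(b,\{\theta,-\theta\})$ of $\Theta$. They are orthogonal real vectors, and there are at most $N/2+o(N)$ of them. The frequencies outside $\Theta$ span a space of dimension at most $2\sqrt\eta N$. Its unit ball has an $\eta^{1/4}$-net of size at most $(3\eta^{-1/4})^{2\sqrt\eta N}$. So every labeling in our set is within $\rho=2\eta^{1/4}$ of a vector
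$$G(\sigma)=U_0+\sum_j\sigma_jU_j,\qquad\sigma_j=\pm1,$$
with $U_0$ in the net. A ball of radius $r\le1/2$ contains at most $2^{h(r^2)N}$ sign vectors, where $h$ is the binary entropy.

Fix $U_0$. Call $j$ *small* if $\sum_pU_j(p)^2\le10$, where $p$ runs over all $N$ points. At most $N/10$ indices are not small. Put $\nu_p=\sum_{j\text{ small}}U_j(p)^2$.

Suppose first that $\sum_p\nu_p\le N/100$. Dropping the small terms moves $G(\sigma)$ by at most $1/10$. For small $\eta$, the number of labelings is then at most
$$2^{N/10}\,2^{h((\rho+1/10)^2)N}\le2^{N/3}.$$

Now suppose that $\sum_p\nu_p>N/100$. Each $U_j$ is a sinusoid on one polygon. Hence $\nu_p\le2$, and $U_j(p)^2\le20/n$ for small $j$. At least $N/400$ points have $\nu_p\ge1/200$.

Fix the signs of the indices that are not small, and choose the others uniformly. By the Berry–Esseen theorem, at each of those points $G(\sigma)$ is at distance at least $1/100$ from $\{\pm1\}$ with probability at least $1/2$. Therefore
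$$\mathbb E\operatorname{dist}\big(G(\sigma),\{\pm1\}^N\big)\ge c_1$$
for an absolute constant $c_1>0$.

Let $\mathcal E$ be the set of choices of small signs for which this distance is at most $\rho$. Changing $\ell$ small signs moves $G$ by at most $\sqrt{40\ell/N}$. If $\mathcal E$ has density at least $e^{-\delta N}$, then (2) gives
$$c_1\le\rho+(40\sqrt\delta)^{1/2}.$$
This is false when $\rho\le c_1/2$ and $\delta$ is a small enough absolute constant. So in this case there are at most $2^{N/2+o(N)}e^{-\delta N}2^{h(\rho^2)N}$ labelings.

Multiply by the size of the net, and take $\eta$ small enough. ∎

Combining this with Corollary 4.3 gives the first count.

**Proposition 4.5.** *There are absolute constants $\gamma,c>0$ such that $|\mathcal B_\gamma|\le2^{(1/2-c)N}$ for large $n$.*

For the sharp constant we need $\gamma$ close to one. Any exponential saving will then suffice.

**Proposition 4.6.** *For every $0<\gamma<1$ there is $\delta>0$ such that $|\mathcal B_\gamma|\le2^Ne^{-\delta N}$ for large $n$.*

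*Proof.* Let $R$ be a large constant, and suppose that $\mathcal B_\gamma$ has density at least $e^{-N/R^2}$. By Corollary 4.3, it has a subset $\mathcal A$ of diameter at most $R$ and density at least $e^{-CN/R^2}$. Let $\chi'$ be a uniform labeling, and let $\chi$ be a nearest element of $\mathcal A$ in Hamming distance. By (2),
$$\mathbb E\|\chi-\chi'\|\le CR^{-1/2}.$$

Put $A=R^{1/4}$ and write $F^{\chi'}=F_1+F_2$. Here $F_1$ keeps the Fourier coefficients with $\theta\ne0$ and $|z'_{b\theta}|^2\le A$.

The vector $F_2$ has mean zero. For $\theta=0$ this follows from (10). For $\theta\neq0$, rotating the labeling preserves $|z'_{b\theta}|$ and multiplies $(z'_{b\theta})^2$ by a root of unity different from one.

The variables $z'_{b\theta}$ are sub-Gaussian, so $\mathbb E\|F_2\|^2\le Ce^{-cA}+o(1)$. Subtracting a fixed profile from $\mathcal A$, we get
$$\mathbb E\langle F_2,F^\chi\rangle\ge-R\,(\mathbb E\|F_2\|^2)^{1/2}.$$
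By (10) and the Cauchy–Schwarz inequality,
$$\langle F_1,F^\chi\rangle\ge\|F_1\|^2-\frac AN\sum|z^2-(z')^2|\ge\|F_1\|^2-2A\|\chi-\chi'\|.$$
Since $\mathbb E\|F^{\chi'}\|^2=1-1/n$, we obtain
$$\mathbb E\langle F^{\chi'},F^\chi\rangle\ge1-CR^{-1/4}-CRe^{-cR^{1/4}}-o(1).$$
For large $R$ this contradicts (8). ∎

### 4.4 Removing hard labelings

By (7), every $\chi\in\mathcal B_\gamma$ has $|\sum\chi|=o(N)$. Its orbit under permutations of the points thus has $2^{N-o(N)}$ elements. For any labeling $\chi$ and a uniform permutation $\pi$, it follows that
$$\mathbb P(\chi\circ\pi^{-1}\in\mathcal B_\gamma)\le|\mathcal B_\gamma|\,2^{-N+o(N)}.\tag{11}$$

Every large integer exceeds some admissible $mn$ by less than $2m$. By Lemma 3.1, the extra points cost only $O(m)$, so we may ignore this rounding.

**Theorem 4.7.** *There is an absolute $c>0$ such that $\Delta_6(N)\ge c\sqrt{N\ln N}$ for large $N$.*

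*Proof.* Take $q=3$, $a=1$, and $\gamma$ from Proposition 4.5. For independent uniform permutations $\pi_0,\pi_1$, consider the points
$$\big(P(\pi_0(p)),P(\pi_1(p))\big)\in\mathbb R^3\times\mathbb R^3,\qquad p=1,\dots,N.$$
By (11), the expected number of labelings that are hard in both factors is at most $2^{-2cN+o(N)}<1$. Fix permutations for which there are none. Every labeling then has agreement at least $\gamma\sqrt{N\ln n}-2m$ in some direction $(v,0)$ or $(0,v)$. ∎

Here each direction uses only half of the coordinates. To avoid this loss, we let different groups of points share coordinates at different scales.

**Theorem 4.8.** *If $d\to\infty$ and $\ln d=o(\ln N)$, then $\Delta_d(N)\ge(1-o(1))\sqrt{2dN\ln N}$.*

*Proof.* Fix $q$, $a<2(q-2)$ and $\gamma<1$. Take $\delta$ from Proposition 4.6, and fix integers $r>r_0>1/\delta$. Put $J=\lfloor d/q\rfloor-r+1$. We use the configuration $P$ with $N_0=mn\sim N/J$ points.

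Choose $r$ independent uniform permutations $\pi_0,\dots,\pi_{r-1}$. By (11), the probability that some labeling is hard under $r_0$ of them is at most
$$\binom r{r_0}2^{N_0}e^{-r_0\delta N_0+o(N_0)}<1.$$
Fix permutations for which this does not happen.

Take $J+r-1$ orthogonal copies of $\mathbb R^q$ in $\mathbb R^d$, and form $J$ blocks of $N_0$ points. For $0\le j<r$, point $p$ of block $i$ has component $M^{-j^2}P(\pi_j(p))$ in copy $i+j$. Its other components are zero.

Fix $0\le j_*<r$. Consider the direction whose component in copy $l$ is $M^{2j_*l}v_l$, where each $v_l$ belongs to a fixed finite set representing all generic orderings of $P$. It sends point $p$ of block $i$ to
$$M^{2j_*i+j_*^2}\sum_jM^{-(j-j_*)^2}\,v_{i+j}^TP(\pi_j(p)).$$
For large $M$, the term $j=j_*$ determines the order within the block. Different blocks are thus controlled by different vectors $v_{i+j_*}$. Separate the blocks by Lemma 3.1.

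Given a labeling, averaging gives a $j_*$ for which at most $Jr_0/r$ blocks are hard. By (7), each hard block can be given agreement at least $-2m$. Each other block can be given agreement at least $\gamma\sqrt{aN_0\ln n}-2m$. Since $J\sim d/q$ and $\ln n\sim\ln N$,
$$\Delta_d(N)\ge(1-o(1))\Big(1-\frac{r_0}r\Big)\gamma\sqrt{\frac aq\,dN\ln N}.$$
We can take $a/q$ arbitrarily close to $2$, then $\gamma$ close to $1$, and then $r$ large. ∎

### 4.5 Many dimensions

When $d$ is close to $N$, the blocks are too small to supply the factor $\ln N$. We recover it by choosing which blocks to interleave.

**Proposition 4.9.** *There is an absolute $c>0$ such that, for large $N$ and $6\le d\le N/(4\ln N)$,*
$$\Delta_d(N)\ge c\sqrt{dN\ln N}.$$

*Proof.* If $d\le N^{0.9}$, put $J=\lfloor d/6\rfloor$. Lemma 3.1 gives $\Delta_d(N)\ge J(\Delta_6(\lfloor N/J\rfloor)-2)$, and Theorem 4.7 applies.

Otherwise put $L=\lfloor d/2\rfloor$ and $b=\lfloor N/L\rfloor$, so that $4\ln N\le b\le3N^{0.1}$. Take independent uniform permutations $\pi_{ig}$ of $\{1,\dots,b\}$, for $i,g\le L$. Layer $i$ consists of the points
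$$(e_i;\pi_{i1}(p),\dots,\pi_{iL}(p))\in\mathbb R^L\times\mathbb R^L,\qquad p\le b.$$
The direction $(t;e_g)$ sends layer $i$ onto $t_i+\{1,\dots,b\}$. By choosing $t$, we can interleave the layers in pairs according to any matching and keep different pairs apart. Interleaving label words $A$ and $B$ gives agreement
$$\sigma(A,B)=\sum_{p\le b}A_pB_p+\sum_{p<b}B_pA_{p+1}.$$

Fix a labeling. Let $W_g$ be the best total of $\sigma$ over partial matchings for the words given by $g$, where each unmatched layer counts as $-b$. We claim that
$$\mathbb EW_g\ge\tfrac16L\sqrt{b\ln N}.\tag{12}$$

Group the layers by their mean label $\rho$. There are at most $b+1$ groups. After discarding $O(N^{0.6})$ layers, every remaining group has an even size $2K$ with $K\ge\sqrt N$.

Within a group, the words are independent and uniform given their mean. Each can be coupled, at expected Hamming distance at most $\sqrt b$, to a word with independent letters of mean $\rho$. At a total expected cost of $O(L\sqrt b)$, we may therefore assume that the letters are independent.

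Put $\beta=\sqrt{\ln N/(4b)}\le1/4$ and
$$w(A,B)=\prod_p\big(1+\beta(A_p-\rho)(B_p-\rho)\big)\ge0.$$
Then $\mathbb E[w\mid A]=\mathbb E[w\mid B]=1$ and $\mathbb Ew^2\le N^{1/4}$. Moreover,
$$\mathbb E[w\sigma]=(2b-1)\rho^2+\beta b(1-\rho^2)^2\ge\tfrac34\beta b.$$
Split the group into halves $A^1,\dots,A^K$ and $B^1,\dots,B^K$. Each row or column sum of the matrix $(w(A^i,B^j)/K)$ has expected absolute deviation at most $N^{-1/8}$ from one.

As in [1], scale down the rows with sum above one, do the same for the columns, and then add the missing mass. This gives a doubly stochastic matrix at expected entrywise $\ell_1$ distance $O(KN^{-1/8})$. By Birkhoff's theorem it is an average of perfect matchings. So the best matching has expected score at least
$$K\big(\tfrac34\beta b-O(bN^{-1/8})\big).$$
Summing over the groups proves (12).

Changing one layer changes $W_g$ by $O(b)$. By bounded differences,
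$$\mathbb P\big(W_g<\tfrac17L\sqrt{b\ln N}\big)\le e^{-cL/b}.$$
The variables $W_1,\dots,W_L$ are independent, and $2^Ne^{-cL^2/b}<1$. Hence, for some choice of permutations, every labeling has a $g$ with $W_g\ge\frac17L\sqrt{b\ln N}$. The edges between separated pieces and the $N-Lb$ missing points cost at most $2L$. ∎

### 4.6 Classification theory

It remains to translate agreement into numbers of thresholds.

*Proof of Theorem 1.1.* For the upper bound, let $N=V(d,k)$. A labeling of the form (1) is determined by one sign and a cell of the arrangement of the $Nk$ hyperplanes $v^Tx_i=t_j$ in $\mathbb R^{d+k}$. So either $N\le d+k$ or
$$2^N\le2\Big(\frac{eNk}{d+k}\Big)^{d+k}.$$
Thus $N\le C(d+k)\ln k$, which suffices for $d\ge k$. For $d<k$ it gives $\ln N\le C\ln k$. Then (3) and Proposition 3.3 give $N-1-2k\le C\sqrt{dN\ln k}$, and solving for $N$ proves the bound.

For the lower bound, first note that
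$$V(d,k)\ge d\lfloor\log_2k\rfloor.\tag{13}$$
Indeed, let $\ell=\lfloor\log_2k\rfloor$ and $f(t)=(-1)^{\lfloor t\rfloor}$ on $[0,2^\ell)$. For $v\in(0,1)^d$ and $1\le j\le\ell$, the label of $2^je_i$ is given by the $j$-th binary digit of $v_i$.

For bounded $k$, the lower bound follows from (6) and (13). Let $k$ be large, and put $d_1=\lfloor k/(4\ln k)\rfloor$.

If $6\le d\le d_1$, apply Proposition 4.9 and (3) with $N=2k+1+\lfloor c\sqrt{dk\ln k}\rfloor$. This gives $V-2k\ge c\sqrt{dk\ln k}\ge c\,d\ln k$.

If $d>d_1$, monotonicity in $d$ gives $V-2k\ge c'k$. Together with (13), this yields $V-2k\ge c''(k+d\ln k)$, which is enough. ∎

*Proof of Theorem 1.2.* By Theorem 1.1, $N=V(d,k)\sim2k$. Proposition 3.3 and (3) give $N-2k\le(2+o(1))\sqrt{dk\ln k}$. Conversely, fix $0<\varepsilon<2$. By Theorem 4.8 and (3), some set of $2k+\lfloor(2-\varepsilon)\sqrt{dk\ln k}\rfloor$ points is shattered for large $k$. ∎

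*Proof of Theorem 1.3.* The bound on $V$ follows from Proposition 3.4 and (3).

Changing one label changes $S$ by at most four, so every median of $S$ is $\mathbb ES+O(\sqrt N)$. By (3), the formula for the capacity follows once we show that
$$\max_X\mathbb ES\sim\sqrt{2(d-1)N\ln N}.$$
The upper bound is Proposition 3.3.

For the lower bound, take $d-1$ polygons of odd size $n=N/(d-1)-O(1)$. Place vertex $p$ of polygon $b$ at $\cos\frac{2\pi p}n\,e_b+\sin\frac{2\pi p}n\,e_d$. The directions $(t_1,\dots,t_{d-1},1)$ realize every combination of states. Lemma 3.1 and Proposition 4.1 then give $\mathbb ES\ge(1-o(1))(d-1)\sqrt{2n\ln n}$. ∎

## 5 Practical considerations

The agreement gives a baseline for the number of thresholds in a fitted model. Fix any $N$ distinct points in $\mathbb R^d$ and label them uniformly at random. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ every classifier without training errors has at least
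$$\frac{N-1}2-\sqrt{N\Big(d\ln N+\frac12\ln\frac1\delta\Big)}$$
thresholds. For large $N$ and $6\le d\le N/(4\ln N)$, Proposition 4.9 shows that the saving of order $\sqrt{dN\ln N}$ can occur for all labelings of a single set.

Our constructions are probabilistic and use widely separated scales, and we have not optimized the constants in Theorem 1.1. No margin is imposed, so the results do not limit the margin-based bounds of [3] used in [7].

## 6 Conclusions

For $d\ge6$ and $k\ge2$, the VC dimension of $k$-threshold linear classifiers exceeds $2k$ by an amount of order $\sqrt{dk\ln k}+d\ln k$. When $d\to\infty$ and $d=k^{o(1)}$, the excess is asymptotic to $2\sqrt{dk\ln k}$. In every fixed dimension $d\ge2$, the VC dimension and the capacity differ in their second terms.

We have not obtained an exact formula for $V(d,k)$. The order of $V(d,k)-2k$ for $2\le d\le5$ is open, and so is its constant for fixed $d\ge6$. Analogy with Spencer's theorem suggests that the true coefficient under the root in Theorem 1.3 is $d-2$, but we have no proof of this.
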